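# A Short Input–Output Convergence Proof for Generalized Nash Equilibrium Seeking Over Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short common proof of the two convergence theorems of Zhu, Yu, Ren, Wen, and Gu on continuous-time generalized Nash equilibrium seeking over strongly connected digraphs. The game has coupling equality constraints satisfying Slater's condition, a strongly monotone and Lipschitz pseudogradient, and a Lipschitz extended pseudogradient. The integral states start with zero weighted sum, and the two consensus gains exceed explicit bounds. The proof combines the ordinary primal–dual energy with the fact that a first-order low-pass filter does not increase the $L^2$ norm. It yields boundedness and convergence of the actions for closed convex local action sets, over both weight-balanced and weight-unbalanced digraphs. When there are no local action sets and the coupling matrix has full row rank, a second use of the filter yields exponential convergence. The gain conditions are implied by the original ones.**

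***Index Terms*—Coupling constraints, digraphs, generalized Nash equilibrium (GNE), input–output stability.**

## I. Introduction

Games with shared constraints model agents that compete for a common resource, such as power or bandwidth [2]. When the agents communicate only over a network, each must estimate both the actions of the others and the price of the resource. A convergence proof for a generalized Nash equilibrium (GNE) seeking algorithm has to control these two errors together.

On undirected graphs, a restricted monotonicity property controls the action estimates [3], [4], and the symmetry of the Laplacian controls the multipliers [4], [5]. On digraphs, games without coupling constraints are treated in [6] and [7], and constrained aggregative games in [8].

Zhu *et al.* [1] handled general games with coupling equalities on digraphs, using multiplier dynamics of the proportional–integral type studied in [9]. Their Theorem 1 gives convergence with local action sets on weight-balanced digraphs. It rests on a composite Lyapunov function with a tuned weight and on LaSalle's principle; a similar function appears in [10]. Their Theorem 2 gives exponential convergence without local action sets on weight-unbalanced digraphs. It needs a second Lyapunov term involving matrix square roots, six more cross-term estimates, a second tuned weight, and a separate perturbation analysis. We know of no other proof of these theorems.

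This article replaces those constructions with a small-gain argument. The method is classical [11]. It has been applied to discrete-time distributed optimization [12] and GNE seeking [13], and related passivity analyses of optimization over digraphs are given in [14] and [15]. Under the assumptions summarized in the abstract, the contributions are as follows.

1) Both theorems of [1] are reduced to two inequalities. Let $e$ be the error of the action estimates, $\tilde p$ the disagreement of the multipliers, and $q$ the error of the integral state. Up to initial values and decaying terms, their $L^2$ norms satisfy
$$\sigma\|e\|^2+a\ell\|\tilde p\|^2\le\|\tilde p\|\,\|q\|,\qquad \|q\|\le\gamma\|e\|+2\|\tilde p\|,$$
where $a$ is the multiplier gain and $\sigma,\ell,\gamma$ are defined below. The first is the usual energy balance, and the second is a filter bound. Substituting one into the other bounds all three signals when $a\ell>2+\gamma^2/(4\sigma)$.
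2) The exponential rate, for games without local action sets and with a coupling matrix of full row rank, follows from the same filter bound. No weights have to be tuned, and no invariance principle or preliminary description of the equilibria is needed.
3) The same estimate gives convergence with local action sets on weight-unbalanced digraphs, a case left open in [1]. It also allows a smaller multiplier gain.

Section II collects the preliminaries and formulates the game. Section III states the results, Section IV compares the gain conditions on an example, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries and Game Formulation

*Notations:* $|\cdot|$ is the Euclidean or spectral norm, and $1_N$ is the vector of ones. An $N\times N$ matrix acts blockwise on a stacked vector $v=\mathrm{col}(v_1,\dots,v_N)$, so Kronecker factors are omitted. The vector $v^\perp$ is obtained by subtracting the arithmetic mean of the blocks from each block. The letter $C$ denotes positive constants that do not depend on time and may change from line to line.

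### A. Projection and Filter Properties

The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $(v-P_Dv)^T(v'-P_Dv)\le0$ for all $v'\in D$ [16, Th. 1.5.5].

*Lemma 1:* The function $\varphi(v)=\frac12|v-P_Dv|^2$ has gradient $v-P_Dv$.

*Proof:* We have $\varphi(v+\eta)\le\frac12|v+\eta-P_Dv|^2=\varphi(v)+(v-P_Dv)^T\eta+\frac12|\eta|^2$. Exchanging $v$ and $v+\eta$ and using nonexpansiveness gives the reverse inequality up to $O(|\eta|^2)$. □

*Lemma 2:* If $\dot v+v=g$ on $[t_0,T]$, then, in any inner-product norm,
$$|v(T)|^2+\int_{t_0}^T|v|^2\le|v(t_0)|^2+\int_{t_0}^T|g|^2 .$$

*Proof:* Integrate $|g|^2=|\dot v|^2+\frac{d}{dt}|v|^2+|v|^2$. □

### B. Graph Theory

Consider a strongly connected digraph on $N\ge2$ nodes with weights $a_{ij}\ge0$ and Laplacian $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. By the Perron–Frobenius theorem [17], there is a vector $\xi$ with $\xi^TL=0$ and $0<\xi_i\le1$. Its scaling is fixed in Section III. Put
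$$\Xi=\mathrm{diag}(\xi),\qquad\langle v,v'\rangle_\xi=\sum_i\xi_iv_i^Tv_i',\qquad|v|_\xi^2=\langle v,v\rangle_\xi .$$

Write $v=\bar v+\tilde v$, where every block of $\bar v$ equals $\sum_i\xi_iv_i/\sum_i\xi_i$. This decomposition is orthogonal for $\langle\cdot,\cdot\rangle_\xi$, and $\overline{Lv}=0$. Let $\ell$ be the second smallest eigenvalue of $(\Xi L+L^T\Xi)/2$.

*Lemma 3:* We have $\ell>0$ and
$$\langle v,Lv\rangle_\xi\ge\ell|v^\perp|^2\ge\ell|\tilde v|_\xi^2. \tag{1}$$
Moreover, the $i$th diagonal entry of $\exp(-Lt)$ is positive for $t\ge0$ and tends exponentially to $\xi_i/\sum_j\xi_j$.

*Proof:* Since $\xi^TL=0$, we have $\langle v,Lv\rangle_\xi=\frac12\sum_{i,j}\xi_ia_{ij}|v_i-v_j|^2$, which vanishes only at consensus. Also, $|\tilde v|_\xi\le|v^\perp|_\xi\le|v^\perp|$. This proves (1). Along $\dot v=-Lv$, the mean $\bar v$ is constant and $|\tilde v|_\xi$ decays at rate $\ell$ by (1). Starting from the $i$th unit vector gives the limit. Positivity holds because $\tau I-L$ is entrywise nonnegative for large $\tau$. □

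### C. Game Formulation

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ and solves
$$\min_{x_i\in\Omega_i}f_i(x_i,x_{-i})\quad\text{s.t.}\quad Bx=b, \tag{2}$$
where $B=[B_1,\dots,B_N]$ and $b=\sum_ib_i$. Let $\Omega=\prod_i\Omega_i\subset\mathbb R^n$, and let $F(x)=\mathrm{col}(\nabla_if_i(x))$ be the pseudogradient.

Player $i$ keeps an estimate $y^i\in\mathbb R^n$ of the whole profile, whose $i$th block is its own action $x_i$. Put $y=\mathrm{col}(y^1,\dots,y^N)$ and $\mathcal Ry=\mathrm{col}(y^1_1,\dots,y^N_N)=x$. Define
$$\boldsymbol\Omega=\{y:\mathcal Ry\in\Omega\},\quad\boldsymbol F(y)=\mathrm{col}(\nabla_if_i(y^i)),\quad\boldsymbol B=\mathrm{diag}(B_i),\quad\boldsymbol b=\mathrm{col}(b_i).$$

*Assumption 1:* Each $\Omega_i$ is closed and convex, and $f_i$ is continuously differentiable and convex in $x_i$.

*Assumption 2:* Some interior point of $\Omega$ satisfies $Bx=b$.

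*Assumption 3:* On $\Omega$, the map $F$ is $M$-Lipschitz and $(x-x')^T(F(x)-F(x'))\ge m|x-x'|^2$, with $m>0$.

*Assumption 4:* The communication digraph is strongly connected.

*Assumption 5:* $\boldsymbol F$ is $c$-Lipschitz on $\boldsymbol\Omega$.

These are the assumptions of [1], except that $\Omega_i$ need not be compact.

A continuous strongly monotone map on a nonempty closed convex set has exactly one solution of its variational inequality [16, Th. 2.3.3]. Hence exactly one feasible $x^*$ satisfies $(x-x^*)^TF(x^*)\ge0$ for all feasible $x$. Varying one block at a time and using convexity shows that $x^*$ is a GNE of (2). It is the variational GNE, the one sought in [1]. By Assumption 2, the problem of minimizing $F(x^*)^Tx$ over the feasible set has a Lagrange multiplier $\lambda^*$ [18, Th. 28.2], so that
$$(x-x^*)^T\big(F(x^*)+B^T\lambda^*\big)\ge0\quad\forall x\in\Omega. \tag{3}$$

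## III. GNE Seeking via Continuous-Time Coordination Dynamics

Both algorithms of [1] have the form
$$\begin{aligned}
\dot w&=y-w-\varepsilon Ly-E^{-1}\mathcal R^T\big(\boldsymbol F(y)+\boldsymbol B^T\lambda\big),\qquad y=P_{\boldsymbol\Omega}(w),\\
\dot\lambda&=E^{-1}(\boldsymbol Bx-\boldsymbol b)-aL\lambda-z,\qquad x=\mathcal Ry,\\
\dot z&=aL\lambda .
\end{aligned} \tag{4}$$
Here $\lambda$ and $z$ stack the local multipliers and integral states. The matrix $E(t)$ is continuous, diagonal, and positive, and for some $\nu>0$ it satisfies
$$|E(t)^{-1}-\Xi^{-1}|\le C\exp(-\nu t). \tag{5}$$
The right-hand side of (4) is globally Lipschitz in the state, uniformly in $t$. Solutions are therefore unique and defined for all $t\ge0$.

Define
$$Q=\begin{pmatrix}\varepsilon\ell-c&-\frac{M+c}{2\sqrt N}\\[2pt]-\frac{M+c}{2\sqrt N}&\frac mN\end{pmatrix},\qquad\sigma=\lambda_{\min}(Q),\qquad\gamma=\frac{|\boldsymbol B|}{\sqrt{\min_i\xi_i}} .$$
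The gains are required to satisfy
$$\varepsilon>\frac{4mc+(M+c)^2}{4m\ell},\qquad a\ell>2+\frac{\gamma^2}{4\sigma}. \tag{6}$$
The first inequality says exactly that $\sigma>0$.

*Remark 1:* Both theorems of [1] impose the same bound on $\varepsilon$. They also require $a\ell>(\kappa+1)^2/\kappa$ for some $\kappa>\max\{0,\gamma^2/\sigma-1\}$. This implies (6), because
$$\frac{(\kappa+1)^2}{\kappa}=2+\kappa+\frac1\kappa>2+\frac{\kappa+1}{4}>2+\frac{\gamma^2}{4\sigma}.$$

Let $y^*=1_N\otimes x^*$ and $e=y-y^*$. Let $\hat y$ be the projection of $y$ onto $\Omega^N$, and put $r=y-\hat y$. Assumptions 1–5 are in force in the next two lemmas. The first is the restricted monotonicity inequality of [3] and [4], with a remainder for estimates outside $\Omega$.

*Lemma 4:* For every $y\in\boldsymbol\Omega$,
$$G(y):=(\mathcal Re)^T\big(\boldsymbol F(y)-F(x^*)\big)+\varepsilon\langle e,Le\rangle_\xi-\sigma|e|^2\ge-C|r||e| .$$

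*Proof:* First let $y\in\Omega^N$, so that the average $v$ of the $y^i$ lies in $\Omega$. Then $\mathcal Re=(v-x^*)+\mathcal Ry^\perp$, and $\boldsymbol F(y)$ differs from $F(v)=\boldsymbol F(1_N\otimes v)$ by at most $c|y^\perp|$. With (1), the first two terms of $G$ sum to at least
$$m|v-x^*|^2-(M+c)|v-x^*||y^\perp|+(\varepsilon\ell-c)|y^\perp|^2 .$$
This is the form $Q$ evaluated at $(|y^\perp|,\sqrt N|v-x^*|)$, a vector of norm $|e|$. Hence $G\ge0$ on $\Omega^N$.

In general, each term of $G$ is an inner product of two Lipschitz maps that vanish at $y^*$. Since $|\hat y-y^*|\le|e|$, we get $G(y)\ge G(\hat y)-C|r||e|$. □

*Lemma 5:* Along (4), $|r(t)|\le C|r(0)|\exp(-\varepsilon\ell t/(N+1))$.

*Proof:* We have $r^i_i=0$, and $\dot y^i_j=-\varepsilon(Ly)^i_j$ for $j\ne i$. By Lemma 1,
$$\tfrac12\tfrac{d}{dt}|r|_\xi^2=-\varepsilon\langle r,Lr\rangle_\xi-\varepsilon\sum_{i,j}\xi_ia_{ij}(r^i)^T(\hat y^i-\hat y^j)\le-\varepsilon\ell|r^\perp|^2,$$
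since each summand is nonnegative by the projection inequality. As $\mathcal Rr=0$, the average of the $r^i$ equals $-\mathcal Rr^\perp$. Thus $|r|_\xi^2\le|r|^2\le(N+1)|r^\perp|^2$, and the claim follows. □

*Remark 2:* The proof in [1] applies Assumptions 3 and 5 at the average of the estimates, which need not lie in $\Omega$. Lemma 5 and the remainder in Lemma 4 serve only to cover this point. Both can be dropped if those assumptions hold on the whole space, or if all estimates start in $\Omega$. Using the distance to a convex set in this way is standard in consensus theory; see, e.g., [19].

### A. GNE Seeking Over a Weight-Balanced Digraph

Suppose that $1_N^TL=0$, and take $\xi=1_N$ and $E\equiv I$. Then (5) is trivial, and (4) is system (7) of [1].

*Theorem 1:* In this setting, let Assumptions 1–5 and (6) hold, and let $\sum_iz_i(0)=0$. Then the solution $(w,\lambda,z)$ of (4) is bounded, and $y(t)\to1_N\otimes x^*$.

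*Proof:* See Appendix A. □

### B. GNE Seeking Over a Weight-Unbalanced Digraph

For a general strongly connected digraph, scale $\xi$ so that $\sum_i\xi_i=1$. Player $i$ runs
$$\dot\mu_i=-\sum_ja_{ij}(\mu_i-\mu_j),$$
where $\mu_i(0)$ is the $i$th unit vector of $\mathbb R^N$, and $E=\mathrm{diag}(\mu_1^1,\dots,\mu_N^N)$. Then $E(t)$ is the diagonal part of $\exp(-Lt)$, so Lemma 3 gives (5). When $\Omega=\mathbb R^n$, we have $w=y$, and (4) with this estimator is system (15) of [1]. Put
$$z^*=\Xi^{-1}(\boldsymbol Bx^*-\boldsymbol b).$$

*Theorem 2:* In this setting, let Assumptions 1–5 and (6) hold, and let $\sum_i\xi_iz_i(0)=0$.

(i) The solution $(w,\lambda,z)$ of (4) is bounded, and $y(t)\to1_N\otimes x^*$.

(ii) If also $\Omega=\mathbb R^n$ and $B$ has full row rank, then $(y,\lambda,z)$ converges exponentially to $(1_N\otimes x^*,1_N\otimes\lambda^*,z^*)$, at a rate independent of the initial state. This point is the only equilibrium of (4) with $E=\Xi$ that satisfies $\sum_i\xi_iz_i=0$.

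*Proof:* See Appendices A and B. □

*Remark 3:* By Remark 1, Theorem 1 contains [1, Th. 1]. Theorem 2(ii) contains [1, Th. 2], where every $B_i$ is required to have full row rank. Theorem 2(i) covers the case left open in [1, Sec. V].

## IV. Numerical Example

The five-player game of [1, Example 1] has $B_i=1$ and an affine pseudogradient with Jacobian $2.04I+0.04\cdot1_51_5^T$. We may take $m=2.04$, $M=2.24$, and $c=2.1$. On a weight-balanced digraph with $\varepsilon\ell=5$, this gives $\gamma=1$ and $\sigma\approx0.0747$. The threshold for $a\ell$ is then about $14.5$ in [1] and about $5.35$ in (6). Both are sufficient conditions only.

## V. Conclusion

One energy inequality and one filter inequality prove both convergence theorems of [1]. Under Assumptions 1–5, the gain conditions (6), and the stated initialization, they also give convergence with local action sets on weight-unbalanced digraphs. No rate is claimed in the presence of local action sets, and we do not know the best possible bound on $a$.

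## Appendix A: Proof of Theorem 1 and Theorem 2(i)

*Proof:* The argument uses only (5), (6), and $\sum_i\xi_iz_i(0)=0$, so it covers both settings. Decrease $\nu$ if necessary so that $\nu\le\varepsilon\ell/(N+1)$. The constants $C$ depend on the initial state only through $|r(0)|$.

With $z^*=\Xi^{-1}(\boldsymbol Bx^*-\boldsymbol b)$, set
$$p=\lambda-1_N\otimes\lambda^*,\qquad q=z-z^*,\qquad u=\Xi^{-1}\boldsymbol B(x-x^*).$$
Then $|u|_\xi\le\gamma|e|$, and (4) becomes
$$\begin{aligned}
\dot w&=y-w-\varepsilon Le-\Xi^{-1}\mathcal R^T\big(\boldsymbol F(y)+\boldsymbol B^T\lambda\big)+\rho_1,\\
\dot p&=u-aLp-q+\rho_2,\qquad\dot q=aLp .
\end{aligned} \tag{7}$$
The terms $\rho_1,\rho_2$ come from replacing $E$ by $\Xi$, and they vanish in Theorem 1. Since $\bar q(0)=0$ and $\overline{Lp}=0$, we have $\bar q\equiv0$.

Write $X=(e,p,q)$ and $|X|^2=|e|^2+|p|_\xi^2+|q|_\xi^2$, and let
$$h=\exp(-\nu t)\,(1+|X|^2).$$
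By (5) and Lemma 5, $|\rho_1|+|\rho_2|+|r|\le C\exp(-\nu t)(1+|X|)$. The square of this sum and its product with $|X|$ are therefore at most $Ch$.

Fix $0\le t_0\le T$. Let $\|\cdot\|$ be the $L^2[t_0,T]$ norm, based on $|\cdot|$ for primal signals such as $e$ and on $|\cdot|_\xi$ for dual signals such as $p$ and $q$.

*Step 1: The energy.* Consider the usual primal–dual energy
$$V=\tfrac12|w-y^*|_\xi^2-\tfrac12|w-y|_\xi^2+\tfrac12|p|_\xi^2,$$
whose primal part is the one used in [1] and [20]. The projection inequality gives $\langle w-y,e\rangle_\xi\ge0$, and hence $V\ge\frac12(|e|_\xi^2+|p|_\xi^2)$.

By Lemma 1, $\dot V=\langle e,\dot w\rangle_\xi+\langle p,\dot p\rangle_\xi$. From (7), using (3) and Lemma 4 in the first line and (1) and $\bar q=0$ in the second,
$$\begin{aligned}
\langle e,\dot w\rangle_\xi&\le-\sigma|e|^2-\langle u,p\rangle_\xi+Ch,\\
\langle p,\dot p\rangle_\xi&\le\langle u,p\rangle_\xi-a\ell|\tilde p|_\xi^2-\langle\tilde p,q\rangle_\xi+Ch .
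\end{aligned}$$
Define $K\ge0$ by $K^2=V(t_0)+|q(t_0)|_\xi^2+\int_{t_0}^Th$. Adding and integrating gives
$$V(T)+\sigma\|e\|^2+a\ell\|\tilde p\|^2\le\|\tilde p\|\,\|q\|+CK^2. \tag{8}$$

*Step 2: The filter.* The Laplacian cancels in the derivative of $s=\tilde p+q$, which is the disagreement part of a combination also used in [1]. Indeed, (7) gives
$$\dot s+s=\tilde u+\tilde p+\tilde\rho_2 .$$
By Lemma 2, both $\|s\|$ and $|s(T)|_\xi$ are at most $\gamma\|e\|+\|\tilde p\|+CK$. Therefore,
$$\|q\|\le\gamma\|e\|+2\|\tilde p\|+CK. \tag{9}$$

*Step 3: Closing the loop.* Substituting (9) into (8) gives
$$V(T)+\sigma\|e\|^2-\gamma\|e\|\,\|\tilde p\|+(a\ell-2)\|\tilde p\|^2\le CK\|\tilde p\|+CK^2 .$$
By (6), the quadratic form in $(\|e\|,\|\tilde p\|)$ on the left is positive definite. Hence $V(T)+\|e\|^2+\|\tilde p\|^2\le CK^2$. Step 2 then bounds $\|q\|$ and $|q(T)|_\xi$, so
$$|X(T)|^2+\|e\|^2+\|\tilde p\|^2+\|q\|^2\le CK^2. \tag{10}$$

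Take $t_0=0$ and put $A=1+V(0)+|q(0)|_\xi^2$. By (10), $1+|X(T)|^2\le CA+C\int_0^Th$. Since $\exp(-\nu t)$ is integrable, Grönwall's inequality gives
$$1+|X(T)|^2\le CA\qquad\forall T\ge0. \tag{11}$$
Thus $K$ is bounded uniformly in $T$, and $e\in L^2[0,\infty)$ by (10). By (4) and (11), $\dot w+w$ is bounded, so $w$ and $\dot w$ are bounded. Then $e=P_{\boldsymbol\Omega}(w)-y^*$ is Lipschitz in time and square integrable, and so it tends to zero. ■

## Appendix B: Proof of Theorem 2(ii)

*Proof:* Now $w=y$ and $r=0$, so the constants $C$ do not depend on the initial state. Also, $V\le|X|^2$, and (3) gives $F(x^*)+B^T\lambda^*=0$.

The only signal whose $L^2$ norm is missing from (10) is $\bar p$. Let $H=\Xi^{-1}\mathcal R^T\boldsymbol B^T$ and $k=e+H\bar p$. A similar combination occurs inside the second Lyapunov term of [1]. Since $\dot{\bar p}=\bar u+\bar\rho_2$, (7) gives
$$\dot k+k=e-\varepsilon Le-\Xi^{-1}\mathcal R^T\big(\boldsymbol F(y)-F(x^*)\big)+H(\bar u-\tilde p+\bar\rho_2)+\rho_1 .$$
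The right-hand side has norm at most $C(|e|+|\tilde p|_\xi+\sqrt h)$. Lemma 2 and (10) therefore give $\|k\|\le CK$. Since $H(1_N\otimes v)=\Xi^{-1}\mathcal R^TB^Tv$ and $B$ has full row rank, $H$ is injective on consensus vectors. Hence
$$\|\bar p\|\le C\|k-e\|\le CK .$$

We finish with Datko's passage from square integrability to exponential decay [21]. By (11), $K^2\le|X(t_0)|^2+CA\exp(-\nu t_0)$. Let $J(t)=\int_t^\infty|X|^2$. By (10) and the bound on $\bar p$, there is a constant $C_1$ such that
$$|X(T)|^2+J(t)\le C_1\big(|X(t)|^2+A\exp(-\nu t)\big)\qquad\forall\,T\ge t\ge0. \tag{12}$$
In particular, $J(0)\le CA$ and
$$\dot J=-|X|^2\le-J/C_1+A\exp(-\nu t).$$
Thus $J(t)\le CA\exp(-\delta t)$ for any fixed $0<\delta<\min\{\nu,1/C_1\}$. For $T\ge1$, integrating (12) over $t\in[T-1,T]$ gives
$$|X(T)|^2\le C_1\big(J(T-1)+A\exp(-\nu(T-1))\big)\le CA\exp(-\delta T).$$
For $T\le1$, the same bound follows from (11).

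Finally, the limit point is an equilibrium of (4) with $E=\Xi$, by substitution. The proof above also applies to $E\equiv\Xi$. Any equilibrium with $\sum_i\xi_iz_i=0$ is then a constant solution that converges to this point, and so equals it. ■
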